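\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TP}{\mathscr{T}_{\mathrm{PLMS}}}
\allowdisplaybreaks

\begin{document}
\title{Beyond Tau-Rho Equality: Rank Identities Characterizing the Limits of PLMS-Generated Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanpaisan et al.~(2026) showed that Kendall's tau equals Spearman's rho for the copulas $C_{e,\alpha}$ and $C_{e,\alpha}\ast C_{\beta,e}$ generated by piecewise linear monotonic surjections (PLMS) $\alpha$ and $\beta$. We ask whether finitely many rank identities characterize these two families up to uniform limits, with no bound on the number of linear pieces. We prove that a single identity suffices for each. An explicit linear combination of five-point pattern probabilities is nonnegative for every bivariate copula and vanishes exactly on the closure of the first family. No condition on four-point pattern probabilities characterizes this closure. It follows that if the five-point pattern probabilities of a copula depend only on the descent set, then so do those of every length. The closure of the second family is characterized by an identity on $21$ points, derived from a pointwise form of the tau-rho equality and a determinant condition.
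\end{abstract}

\section{Introduction: Rank identities behind $\tau_C=\rho_C$}
Kendall's tau and Spearman's rho of a copula are determined by the law of the ranks in samples of size two and three. The equality $\tau_C=\rho_C$ is therefore a linear relation between the probabilities of three-point rank patterns. Yanpaisan, Santiwipanont, Scherer, and Sumetkijakan \cite{YSSS} proved that it holds for the complete dependence copulas $C_{e,\alpha}$ and the factorizable copulas $C_{e,\alpha}\ast C_{\beta,e}$, whenever $\alpha$ and $\beta$ are piecewise linear monotonic surjections (PLMS).

This one relation does not single out those copulas. For instance, $\tau_C=\rho_C=0$ as soon as $(U,V)\sim C$ has the same law as $(1-U,V)$. We are thus led to ask:
\emph{Is $\tau_C=\rho_C$ part of a finite list of rank identities that characterizes the PLMS-generated copulas?}
Rank identities survive uniform limits, so the question concerns the closures of the two families, which we call $\mathscr{P}$ and $\mathscr{F}$. Both have infinitely many parameters.

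The answer is yes in both cases. To state it for $\mathscr{P}$, draw five independent points from $C$ and read them from left to right. Let $E$ be the event that the middle point is the highest or the lowest. Let $S$ be the event that the two left points lie both above, or both below, the two right points. We prove that
\begin{equation}\label{intro}
\Pb(E\cap S)\ge\tfrac13\,\Pb(E)\quad\text{for every copula $C$, with equality if and only if $C\in\mathscr{P}$.}
\end{equation}
The number five is optimal, and the characterization is stable with a polynomial rate. For $\mathscr{F}$ we obtain an identity on $21$ points, a number that we do not claim to be optimal.

The closest earlier results come from card shuffling. The rank patterns of $C_{e,\alpha}$ are generalized riffle shuffles, whose probabilities depend only on the descent set, see \cite{BD,GO,Stanley}. Gnedin and Olshanski \cite{GO}, building on Jacka and Warren \cite{JW}, classified the coherent random permutations having this property \emph{at every length}. The extreme ones are given by oriented paintboxes, which in our language are the members of $\mathscr{P}$. The same objects were recently classified by Makarychev \cite{Mak}, again from a condition on all lengths. For copulas, \eqref{intro} replaces these infinitely many conditions by one equation at length five.

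Finite characterizations are known for individual copulas. The independence copula $\Pi\in\mathscr{P}$ is determined by five-point patterns (Hoeffding \cite{Hoe}, for copulas with a continuous density) and even by four-point patterns \cite{BergD,KP,Yan}. Glebov et al.\ \cite{GGKK} treated certain copulas with infinitely many blocks, and we use the technique, developed in these works, of writing integrals of squares as pattern probabilities. We know of no earlier finite characterization of $\mathscr{P}$ or $\mathscr{F}$.

Section~\ref{sec:pre} introduces rank functionals and paintbox copulas. Section~\ref{sec:P} contains the five-point theorem, its optimality, its stability, and a resulting test. Factorizable copulas are treated in Section~\ref{sec:F}. The longer proofs are placed in the Appendix.

\section{Preliminaries and notation}\label{sec:pre}
Write $\I=[0,1]$, and let $\mathscr{C}$ be the set of bivariate copulas with the uniform metric $d_\infty$. For $C\in\mathscr{C}$, let $\mu_C$ be its probability measure, $\Sigma_C$ the closed support of $\mu_C$, and $C^t$ its transpose. As usual, $\Pi$, $M$, and $W$ are the independence, comonotonicity, and countermonotonicity copulas. Given $C$, we put
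\[
H:=C-\Pi,\qquad m(u):=\max_{v\in\I}|H(u,v)|,\qquad G(s,t):=\min\{s,t\}-st.
\]
The function $H$ vanishes on the boundary of $\I^2$ and is $1$-Lipschitz in each variable, so $m$ is $1$-Lipschitz too. \emph{Reflection} means replacing $(U,V)$ by $(U,1-V)$. It turns $H(u,v)$ into $-H(u,1-v)$.

For measure-preserving maps $\alpha,\beta$ of $\I$, the copula $C_{\alpha,\beta}$ is the distribution function of $(\alpha(X),\beta(X))$ with $X$ uniform, and $e$ is the identity map. The \emph{Markov product} is $A\ast B(u,v)=\int_0^1\partial_2A(u,r)\,\partial_1B(r,v)\,dr$. We write $\alpha\in\TP$ if $\I$ splits into finitely many intervals, the interior of each being mapped affinely onto $(0,1)$ by $\alpha$. With closures taken in $d_\infty$, set
\[
\mathscr{P}:=\overline{\{C_{e,\alpha}:\alpha\in\TP\}},\qquad
\mathscr{F}:=\overline{\{C_{e,\alpha}\ast C_{\beta,e}:\alpha,\beta\in\TP\}}.
\]

Draw $n$ independent points from $\mu_C$ and sort them by their first coordinates. The ranks of the second coordinates form a permutation in $S_n$, the \emph{pattern} of the sample. Its law is denoted by $p_C$. A \emph{rank functional of order $n$} is a map $C\mapsto\sum_{\sigma\in S_n}c_\sigma p_C(\sigma)$ with fixed real coefficients. Equivalently, it is the expectation of a function of the two coordinate orderings of $n$ points. Rank functionals are $d_\infty$-continuous, because uniform convergence implies weak convergence and ties have probability zero.

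The \emph{descent set} of $\sigma$ is $\{k:\sigma(k)>\sigma(k+1)\}$. We call $C$ \emph{descent-invariant at length $n$} if $p_C(\sigma)$, $\sigma\in S_n$, depends only on the descent set of $\sigma$.

\begin{ex}
Evaluating $\tau_C=\Ex[\operatorname{sgn}(U_1-U_2)\operatorname{sgn}(V_1-V_2)]$ and $\rho_C=3\Ex[\operatorname{sgn}(U_1-U_2)\operatorname{sgn}(V_1-V_3)]$ on the six patterns of length three gives
\[
\rho_C-\tau_C=\tfrac23\big[p_C(132)-p_C(231)\big]+\tfrac23\big[p_C(213)-p_C(312)\big].
\]
Each bracket compares two patterns with the same descent set. Hence descent invariance at length three implies $\tau_C=\rho_C$.
\end{ex}

\begin{definition}[cf.\ \cite{GO,JW}]
An \emph{oriented paintbox} $\omega$ is a possibly empty family of disjoint open intervals $I=(a,a')\subseteq\I$, each with a sign $\eps_I\in\{\pm1\}$. For $u\in I$, put
\[
\ell_\omega(u):=\eps_I|I|,\qquad
s_\omega(u):=\begin{cases}(u-a)/|I|&\text{if }\eps_I=1,\\ (a'-u)/|I|&\text{if }\eps_I=-1,\end{cases}
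\]
and put $\ell_\omega=s_\omega=0$ outside the intervals. The \emph{paintbox copula} of $\omega$ is
\begin{equation}\label{paintbox}
C_\omega(u,v):=uv+\ell_\omega(u)\,G(s_\omega(u),v).
\end{equation}
\end{definition}

This is the distribution function of $(U,V)$, where $U$ is uniform, $V=s_\omega(U)$ if $U$ lies in one of the intervals, and $V$ is an independent uniform variable otherwise. Finitely many intervals of total length one give exactly the copulas $C_{e,\alpha}$, $\alpha\in\TP$. The next lemma collects elementary facts. Those about $C_\omega$ and $\mathscr{P}$ are known \cite{GO}.

\begin{lem}\label{basic}
For oriented paintboxes $\omega$ and $\nu$,
\begin{equation}\label{product}
C_\omega\ast C_\nu^t(u,v)=uv+\ell_\omega(u)\,\ell_\nu(v)\,G(s_\omega(u),s_\nu(v)).
\end{equation}
Moreover, $C_\omega\in\mathscr{P}$ and $C_\omega\ast C_\nu^t\in\mathscr{F}$. Every $C\in\mathscr{P}$ is descent-invariant at every length.
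\end{lem}
\begin{proof}
Formula \eqref{product} follows by integrating, since $\partial_2C_\omega(u,r)=u+\ell_\omega(u)(\one_{r<s_\omega(u)}-s_\omega(u))$. Given $\eta>0$, keep the intervals longer than $\eta$ and cut the rest of $\I$ into finitely many intervals of length at most $\eta$, with any signs. This turns $\omega$ and $\nu$ into PLMS. As $0\le G\le\frac14$, it changes \eqref{paintbox} and \eqref{product} by at most $\eta/2$.

By continuity, it suffices to prove the last claim for $C_{e,\alpha}$. There, the index of the linear piece containing $U$ is independent of $V$. So if the sample is sorted by $V$, these indices $J_1,\dots,J_n$ are i.i.d. The pattern is $\sigma$ exactly when $J_{\sigma(1)}\le\dots\le J_{\sigma(n)}$, where a tie at step $k$ is allowed only on a decreasing piece if $k$ is a descent, and only on an increasing piece otherwise. The probability of this event depends only on the descent set.
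\end{proof}

\section{Limits of complete dependence copulas from PLMS}\label{sec:P}
\subsection{Five points are enough}
\begin{definition}
Call $\sigma\in S_5$ \emph{separated} if $\sigma(1),\sigma(2)$ are both smaller, or both larger, than each of $\sigma(4),\sigma(5)$. Put
\[
\delta_C:=\sum_{\sigma\in S_5}w(\sigma)\,p_C(\sigma),\qquad
w(\sigma):=\begin{cases}2&\text{if $\sigma(3)\in\{1,5\}$ and $\sigma$ is separated},\\
-1&\text{if $\sigma(3)\in\{1,5\}$ and $\sigma$ is not separated},\\
0&\text{otherwise}.\end{cases}
\]
In the notation of \eqref{intro}, $\delta_C=3\Pb(E\cap S)-\Pb(E)$.
\end{definition}

We evaluate $\delta_C$ by applying Lehmann's two-sample identity \cite{Leh} to the points on the left and on the right of the middle point. Jacka and Warren \cite[Lemma~3.6]{JW} apply de Finetti's theorem to an infinite sequence of such left-right indicators. Here four of them will do.

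For $(u,s)\in\I^2$, let $T_{u,s}$ be the function that agrees with $H(u,\cdot)$ at $0,s,1$ and is affine on $[0,s]$ and on $[s,1]$. Thus $T_{u,s}$ is a multiple of $G(s,\cdot)$, and it vanishes if $s\in\{0,1\}$.

\begin{lem}\label{formula}
For every $C\in\mathscr{C}$, we have $\delta_C=180\int_{\I^2}\Psi\,d\mu_C$, where
\[
\Psi(u,s):=s\int_0^s\big(H(u,v)-T_{u,s}(v)\big)^2dv+(1-s)\int_s^1\big(H(u,v)-T_{u,s}(v)\big)^2dv.
\]
\end{lem}
\begin{proof}
Draw two independent observations from each of two continuous distribution functions $F_1,F_2$. The probability that one pair lies entirely below the other is
\begin{equation}\label{lehmann}
2\int\big[F_1(1-F_2)^2+(1-F_1)F_2^2\big]dF_1=\frac13+2\int(F_1-F_2)^2dF_1,
\end{equation}
which is Lehmann's identity. Since $\int(F_1-F_2)^2d(F_1-F_2)=0$, the last integral may be taken against any convex combination of $dF_1$ and $dF_2$.

Consider the patterns with $\sigma(3)=5$. There are $5\binom42=30$ choices of the middle point and the left pair. Condition on the middle point being $(u,s)$, and put $x=C(u,s)$ and $y=s-x$. With probability $x^2y^2$, the other four points lie below it and on their prescribed sides. If $xy>0$, their heights then have the distribution functions $F_1(v)=C(u,v)/x$ and $F_2(v)=(v-C(u,v))/y$ on $[0,s]$. We have
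\[
F_1(v)-F_2(v)=\frac{s}{xy}\big(H(u,v)-T_{u,s}(v)\big),\qquad \frac xs\,dF_1+\frac ys\,dF_2=\frac{dv}{s}.
\]
By \eqref{lehmann}, the conditional contribution to $\delta_C$ is $6s\int_0^s(H(u,v)-T_{u,s}(v))^2dv$. This also holds if $xy=0$, because $C(u,\cdot)$ is then linear on $[0,s]$. Reflection gives the contribution of the patterns with $\sigma(3)=1$.
\end{proof}

In the following theorem, the equivalence of (a), (b), and (c) is the copula form of the results of \cite{GO,JW}. The inequality and the sufficiency of (d) and (e) are new. The proof does not rely on those results.

\begin{thm}[Five-point characterization of $\mathscr{P}$]\label{five}
Every $C\in\mathscr{C}$ satisfies $\delta_C\ge0$, and the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $C$ is a paintbox copula;
\item $C\in\mathscr{P}$;
\item $C$ is descent-invariant at every length;
\item $C$ is descent-invariant at length five;
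\item $\delta_C=0$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{formula} gives $\delta_C\ge0$, Lemma~\ref{basic} gives (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(e). Fix $\sigma(3)\in\{1,5\}$, and fix whether $1$ and $4$ are descents. This leaves six permutations with a common descent set, one for each choice of $\{\sigma(1),\sigma(2)\}$. Two of them are separated, so their weights sum to zero.

(e)$\Rightarrow$(a). The function $\Psi$ is continuous, so it vanishes on $\Sigma_C$. That is,
\[
H(u,\cdot)=T_{u,s}\qquad\text{for all }(u,s)\in\Sigma_C.
\]
Every vertical line of $\I^2$ meets $\Sigma_C$, since $\Sigma_C$ is compact and the margins are uniform. Let $I=(a,a')$ be a component of the open set $\{m>0\}$. For $u\in I$ and $(u,s)\in\Sigma_C$, the number $s$ lies in $(0,1)$ and is the only kink of $H(u,\cdot)$. Hence, over $I$, the support is the graph of a function $s\colon I\to(0,1)$, and
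\[
H(u,v)=\ell(u)\,G(s(u),v)\qquad\text{with }\ell(u)\neq0.
\]
The function $s$ is continuous because its graph is closed in $I\times\I$.

Let $I'\subset I$ be a compact interval, and choose $\eta>0$ with $s(I')\subset(\eta,1-\eta)$. The rectangles $I'\times[0,\eta]$ and $I'\times[1-\eta,1]$ carry no mass. Therefore
\[
\frac{C(u,\eta)}{\eta}=u+\ell(u)(1-s(u))\qquad\text{and}\qquad\frac{u-C(u,1-\eta)}{\eta}=u-\ell(u)s(u)
\]
are constant on $I'$. Subtracting shows that $\ell$ is constant on $I$, and then $s$ is affine with slope $1/\ell$. Now $m=|\ell|\,s(1-s)$ tends to zero at $a$ and $a'$, so $s$ maps $I$ onto $(0,1)$ and $\ell=\pm|I|$. Since $H(u,\cdot)=0$ outside these components, $C$ has the form \eqref{paintbox}.
\end{proof}

\subsection{Four points are not enough}
Since four points determine $\Pi$, one might hope that they also determine membership in $\mathscr{P}$. A counterexample can be found among the factorizable copulas of \cite{YSSS}. For $\sigma\in S_4$, let $t(\sigma)$ be the number of $k\in\{2,3\}$ at which $\sigma$ has a local maximum or minimum.

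\begin{thm}[Optimality of five]\label{four}
Let $\alpha\in\TP$ have eight pieces of equal length with the Thue--Morse signs $(-,+,+,-,+,-,-,+)$, and let $\beta(x)=2x\bmod1$. Then $C_{e,\alpha}\ast C_{e,\beta}\in\mathscr{P}$ and $C_{e,\alpha}\ast C_{\beta,e}\notin\mathscr{P}$, but both copulas satisfy
\[
p_C(\sigma)=\frac{44-t(\sigma)}{1024}\qquad\text{for all }\sigma\in S_4.
\]
Hence no condition on pattern probabilities of length at most four characterizes $\mathscr{P}$.
\end{thm}
\begin{proof}
The first copula is $C_{e,\beta\circ\alpha}$, and $\beta\circ\alpha\in\TP$. For the second, \eqref{product} gives $H(\cdot,\frac12)\equiv0$ and $H\not\equiv0$, which is impossible in \eqref{paintbox}.

Let $(Y,V)\sim B$, where $B\in\{C_{e,\beta},C_{\beta,e}\}$. Independently, choose $J\in\{0,1,2,3\}$ and $Z\in\{\pm1\}$ uniformly, and put
\[
R:=\begin{cases}(J+Y)/4&\text{if }J\in\{0,3\},\\(J+1-Y)/4&\text{if }J\in\{1,2\},\end{cases}\qquad U:=\frac{1+ZR}{2}.
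\]
Then $U$ is a uniformly chosen preimage of $Y$ under $\alpha$, so $(U,V)\sim C_{e,\alpha}\ast B$. Take four independent copies, labelled so that $V_1<\dots<V_4$. For distinct labels $a,b,c$, let $q_{abc}$ be the probability that $Y_b$ lies between $Y_a$ and $Y_c$. We claim that
\begin{equation}\label{between}
q_{abc}=\tfrac12\ \text{ if $b$ lies between $a$ and $c$},\qquad q_{abc}=\tfrac14\ \text{ otherwise}.
\end{equation}

\noindent\textbf{Case 1:} $B=C_{e,\beta}$. Here $Y_i=(V_i+X_i)/2$ with independent fair bits $X_i$. For $i<j<k$, the median of $Y_i,Y_j,Y_k$ is $Y_i$ exactly when $X_iX_jX_k$ is the word $101$ or $110$. It is $Y_k$ exactly when the word is $100$ or $010$. This gives \eqref{between}.

\noindent\textbf{Case 2:} $B=C_{\beta,e}$. Here $V=(Y+X)/2$ with a fair bit $X$ independent of $Y$. So the rank sequence of $Y_1,\dots,Y_4$ lists a uniformly chosen subset of $\{1,2,3,4\}$ increasingly, followed by its complement listed increasingly. Five subsets give $1234$, and the other eleven give distinct permutations. The following table lists all outcomes in which the median is the first or the last of three given entries.
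\begin{center}
\begin{tabular}{c|c|c}
positions & median is the first entry & median is the last entry\\\hline
$1,2,3$ & $2134,\ 2314,\ 2413,\ 3412$ & $3124,\ 4123,\ 1324,\ 1423$\\
$1,2,4$ & $2134,\ 3124,\ 3412,\ 2341$ & $4123,\ 1423,\ 2413,\ 1342$\\
$1,3,4$ & $3124,\ 2314,\ 2413,\ 2341$ & $4123,\ 3412,\ 1243,\ 1342$\\
$2,3,4$ & $1324,\ 2314,\ 1342,\ 2341$ & $1423,\ 2413,\ 3412,\ 1243$
\end{tabular}
\end{center}
Each list has probability $4/16$, which again gives \eqref{between}.

Next we compute $r_{abc}:=\Pb(R_b>\max\{R_a,R_c\})$. Fix the $Y_i$ and count the favourable triples $(J_a,J_b,J_c)$ among all $64$. There are $14$ with $J_b>\max\{J_a,J_c\}$. Of the six with $J_b=J_a>J_c$, three have $J_b\in\{0,3\}$ and three have $J_b\in\{1,2\}$, so exactly three are favourable. The same holds for $J_b=J_c>J_a$. Of the four constant triples, none is favourable if $Y_b$ is the median, and two are favourable otherwise. Hence $r_{abc}=(22-2q_{abc})/64$.

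Finally, the pattern is $\sigma=abcd$ exactly when $Z_aR_a<Z_bR_b<Z_cR_c<Z_dR_d$. This is impossible if $(R_a,R_b,R_c,R_d)$ has an interior local maximum. Otherwise it holds for two of the $16$ sign vectors, since only the sign of the smallest $R_i$ is free. The two possible interior maxima exclude each other, so
\[
p_C(abcd)=\frac{1-r_{abc}-r_{bcd}}{8}=\frac{10+q_{abc}+q_{bcd}}{256}=\frac{44-t(\sigma)}{1024}.
\]
The pattern laws of smaller length are determined by this one.
\end{proof}

In particular, descent invariance at length four does not imply it at length five.

\subsection{Stability and a test}
A small value of $\delta_C$ forces $C$ to be close to $\mathscr{P}$, at a rate that does not involve the number of pieces. The proof is deferred to the Appendix.

\begin{thm}[Stability]\label{stable}
There is an absolute constant $K$ such that $d_\infty(C,\mathscr{P})\le K\delta_C^{1/10}$ for all $C\in\mathscr{C}$.
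\end{thm}

Nonnegativity of $\delta$ also yields a test that is valid for the whole class $\mathscr{P}$ in finite samples.

\begin{cor}\label{test}
For an i.i.d.\ sample of size $n>10$ from $C$, let $\hat\delta_n$ be the average of $w$ over the patterns of all five-point subsamples. Fix $\eps\in(0,1)$, and reject the hypothesis $C\in\mathscr{P}$ when $\hat\delta_n\ge20/(\eps(n-10))$. This test has level at most $\eps$, and its power tends to one for every $C\notin\mathscr{P}$.
\end{cor}
\begin{proof}
Let $A$ be the $n\times n$ checkerboard copula of the observed pattern. Five points drawn from $A$ fall into distinct cells with probability $q\ge1-10/n$, and then they reproduce the pattern of a uniformly chosen subsample. Thus $0\le\delta_A\le q\hat\delta_n+2(1-q)$, which gives $\hat\delta_n\ge-20/(n-10)$. If $C\in\mathscr{P}$, then $\Ex\hat\delta_n=0$, and Markov's inequality for $\hat\delta_n+20/(n-10)$ bounds the level. Otherwise $\hat\delta_n\to\delta_C>0$ by the law of large numbers for $U$-statistics.
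\end{proof}

\section{Limits of factorizable copulas from PLMS}\label{sec:F}
By Theorems~\ref{five} and~\ref{four}, members of $\mathscr{F}$ need not be descent-invariant, so other identities are required. The first comes from the tau-rho equality itself. Inserting $C=\Pi+H$ into $\tau_C=1-4\iint\partial_1C\,\partial_2C$ and $\rho_C=12\iint H$, and integrating by parts, we get
\[
\rho_C-\tau_C=4\iint_{\I^2}\big(H+\partial_1H\,\partial_2H\big)\,du\,dv;
\]
see \cite{FN} for formulas of this type.

\begin{definition}
A copula satisfies the \emph{pointwise tau-rho equality} if
\begin{equation}\label{pointwise}
H+\partial_1H\,\partial_2H=0\qquad\text{Lebesgue-almost everywhere.}
\end{equation}
In terms of $C$, this is the Clairaut equation $C=u\,\partial_1C+v\,\partial_2C-\partial_1C\,\partial_2C$.
\end{definition}

This equation is rigid when $H$ has a strict sign.

\begin{lem}\label{rigid}
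Let $C$ satisfy \eqref{pointwise}. If $C>\Pi$ on $(0,1)^2$, then $C=M$. If $C<\Pi$ on $(0,1)^2$, then $C=W$.
\end{lem}

The second identity rests on a classical property of single-pair kernels \cite{GK}, which is immediate from $G(s,t)=s(1-t)$ for $s\le t$:
\begin{equation}\label{green}
G(r,s)\,G(s,t)=G(r,t)\,G(s,s)\qquad\text{whenever $s$ lies between $r$ and $t$.}
\end{equation}
For three points $z_k=(u_k,v_k)$, write $H_{jk}:=H(u_j,v_k)$ and
\[
D(z_1,z_2,z_3):=(H_{12}H_{23}-H_{13}H_{22})(H_{21}H_{13}-H_{23}H_{11})(H_{13}H_{32}-H_{12}H_{33}).
\]
We combine the two conditions in
\[
\gamma_C:=\iint_{\I^2}\Phi(x,y)^2\,dx\,dy+\int D^2\,d\mu_C^{\otimes3},\qquad
\Phi(x,y):=\int_0^x\!\!\int_0^y\big(H+\partial_1H\,\partial_2H\big)\,dv\,du.
\]

\begin{lem}\label{order}
The map $C\mapsto\gamma_C$ is a rank functional of order $21$.
\end{lem}
\begin{proof}
For independent points $(U_i,V_i)$ with law $\mu_C$, conditioning on $(U_1,V_2)$ shows that
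\[
\Phi(x,y)=\Ex\big[\one_{U_1\le x}\,\one_{V_2\le y}\,(\one_{U_2\le U_1}-\one_{U_3\le U_1})(\one_{V_1\le V_2}-\one_{V_3\le V_2})\big].
\]
Squaring requires a second triple, and $x$ and $y$ can be taken as coordinates of two more points. So the first term of $\gamma_C$ has order eight.

Each factor of $D$ is a $2\times2$ minor of $H$, and
\[
H(u,v)H(u',v')-H(u,v')H(u',v)=\det\begin{pmatrix}C(u,v)&C(u,v')&u\\C(u',v)&C(u',v')&u'\\v&v'&1\end{pmatrix}.
\]
Hence $D^2$ is a polynomial of degree at most $18$ in the numbers $C(u_j,v_k)$, $u_j$, and $v_k$. Each of these is the probability that one new point satisfies given order relations with $z_1,z_2,z_3$. So the second term has order $3+18$.
\end{proof}

\begin{thm}[Finite characterization of $\mathscr{F}$]\label{factor}
For $C\in\mathscr{C}$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $C=C_\omega\ast C_\nu^t$ for some oriented paintboxes $\omega$ and $\nu$;
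\item $C\in\mathscr{F}$;
\item $\gamma_C=0$;
\item $C$ satisfies the pointwise tau-rho equality, and $D=0$ on $\Sigma_C^3$.
\end{enumerate}
In particular, membership in $\mathscr{F}$ is determined by the pattern law of $21$ points.
\end{thm}

Lemma~\ref{rigid} and Theorem~\ref{factor} are proved in the Appendix. The main step shows that (d) divides $\I^2$ into a grid on whose cells $H$ has a constant sign. Lemma~\ref{rigid} then identifies $C$ on each cell.

\begin{remark}
Neither half of (d) can be dropped. The Farlie--Gumbel--Morgenstern copula with $H=uv(1-u)(1-v)$ has $D\equiv0$ but violates \eqref{pointwise}. Next, give mass $\frac14$ to each of the four quarter squares, and fill three with scaled copies of $M$ and one with a scaled copy of $W$. The resulting copula satisfies \eqref{pointwise}. It is not of the form \eqref{product}, because the signs of $H$ do not factor into row and column signs.
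\end{remark}

\section{Conclusion and further research}
Up to uniform limits, each of the two PLMS-generated families of \cite{YSSS} is the solution set of one rank identity:
\begin{itemize}
\item $\mathscr{P}$ is the zero set of the nonnegative rank functional $\delta$ of order five, and four points do not suffice;
\item $\mathscr{F}$ is the zero set of the nonnegative rank functional $\gamma$ of order $21$.
\end{itemize}
Two quantitative points remain open. \emph{What is the smallest number of points whose pattern law determines membership in $\mathscr{F}$?} And, since we do not expect $1/10$ to be sharp: \emph{What is the best exponent in Theorem~\ref{stable}?}

\section{Appendix}
\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{stable}]
Put $\eta=\delta_C^{1/10}$. We may assume $0<\eta<1/10$. All constants in $O(\cdot)$ are absolute.

Let $\theta(u,s)=\max_v|H(u,v)-T_{u,s}(v)|$. The difference $H(u,\cdot)-T_{u,s}$ vanishes at $0,s,1$. It is $1$-Lipschitz, since both terms have slopes in $[-u,1-u]$. Whichever of $[0,s]$ and $[s,1]$ contains the maximum therefore has length at least $2\theta$, and the squared difference has integral at least $2\theta^3/3$ over it. Lemma~\ref{formula} yields $\delta_C\ge240\int\theta^4d\mu_C$. Call $(u,s)$ \emph{good} if $\theta(u,s)\le\eta^2$. By Markov's inequality, the other points have mass less than $\eta^2$. In particular, every interval of length $\eta^2$ in $\I$ contains the abscissa of a good point.

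Let $I=(a,a')$ be a component of $\{m>2\eta\}$ with $|I|\ge\eta$, and let $(u,s)$ be good with $u\in I$. Then $|H(u,s)|=\max|T_{u,s}|>\eta$. Hence $\eta<s<1-\eta$, and $T_{u,s}=\ell\,G(s,\cdot)$ with $\ell\ne0$. If two such points have $\ell>0>\ell'$, then $H(u,s)>\eta$ and $H(u',s)\le\eta^2$, so $|u-u'|>2\eta^2$. Good abscissae in $I$ can be chained in steps of at most $2\eta^2$, so the sign $\eps_I$ of $\ell$ is the same for all of them. By reflection, it suffices to treat $\eps_I=1$.

The rectangles $I\times[0,\eta]$ and $I\times[1-\eta,1]$ contain no good point, so they have mass less than $\eta^2$. Put $x=C(a,\eta)/\eta$ and $y=(a-C(a,1-\eta))/\eta$. As in the proof of Theorem~\ref{five}, every good point over $I$ satisfies
\[
0<\ell(1-s)=x-u+O(\eta),\qquad 0<\ell s=u-y+O(\eta).
\]
By Lipschitz continuity, all $u\in[a,a']$ and $v\in\I$ therefore satisfy
\[
y-O(\eta)\le u\le x+O(\eta),\qquad H(u,v)=\min\{(x-u)v,\ (u-y)(1-v)\}+O(\eta).
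\]
Since $m(a)=m(a')=2\eta$, taking $v=\frac12$ gives $\min\{x-u,u-y\}=O(\eta)$ for $u\in\{a,a'\}$. Both $x-a$ and $a'-y$ are at least $|I|-O(\eta)$. Hence there is an absolute constant $L\ge1$ such that $|I|>L\eta$ forces $y=a+O(\eta)$ and $x=a'+O(\eta)$.

Let $\omega$ consist of the components longer than $L\eta$, with the signs $\eps_I$. Over these components, we have just shown that $C-C_\omega=O(\eta)$. Elsewhere, $C_\omega=\Pi$ and $m\le(L+2)\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rigid}]
Reflection preserves \eqref{pointwise}, so assume $H>0$ on $(0,1)^2$. Consider the points of $(0,1)^2$ at which $H$ is differentiable and \eqref{pointwise} holds. Remove the horizontal and vertical lines on which this set does not have full length. The remaining set $\Omega$ has full area, and it has full length on every horizontal or vertical line that meets it.

On $\Omega$, the two partial derivatives of $H$ have opposite signs. Both have modulus at most $1$, and hence at least $H$. Put $\Omega^+=\{z\in\Omega:\partial_2H(z)>0>\partial_1H(z)\}$, and fix $(u,v)\in\Omega^+$.

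As $C$ is $2$-increasing, $\partial_2C=u+\partial_2H$ is nondecreasing in $u$ where it exists. So if $(u',v)\in\Omega$ and $0<u'-u<H(u,v)$, then
\[
\partial_2H(u',v)\ge\partial_2H(u,v)-(u'-u)>0.
\]
On compact subsets of $(0,1)^2$, the function $H$ is bounded away from zero. Finitely many such steps thus show that every point of $\Omega$ directly to the right of a point of $\Omega^+$ is in $\Omega^+$. In the same way, monotonicity of $v+\partial_1H$ in $v$ shows that every point of $\Omega$ directly below a point of $\Omega^+$ is in $\Omega^+$. Consequently, almost every point of $(u,1)\times(0,v)$ is in $\Omega^+$.

By Fubini's theorem in polar coordinates, almost every $(x,y)\in(0,1-u)\times(0,v)$ has the property that $(u+rx,v-ry)\in\Omega^+$ for almost every $r\in\I$. The positive Lipschitz function $h(r)=H(u+rx,v-ry)$ then satisfies
\[
-h'=x\,|\partial_1H|+y\,|\partial_2H|\ge2\sqrt{xy\,h}\qquad\text{almost everywhere.}
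\]
Thus $\sqrt{h(0)}\ge\sqrt{h(1)}+\sqrt{xy}$. Letting $(x,y)\to(1-u,v)$ gives $H(u,v)\ge(1-u)v$, that is, $C(u,v)\ge v$.

Applying this to $C^t$ gives $C(u,v)\ge u$ on $\Omega\setminus\Omega^+$. So $C\ge M$ almost everywhere, and $C=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{factor}]
Lemma~\ref{basic} gives (a)$\Rightarrow$(b). Since $\Phi$ and $D$ are continuous, (c) and (d) are equivalent.

(a)$\Rightarrow$(d). Let $I\in\omega$ and $J\in\nu$. On the open triangle of $I\times J$ where $s_\omega(u)<s_\nu(v)$, formula \eqref{product} reads $H=f(u)g(v)$ with $f=\ell_\omega s_\omega$ and $g=\ell_\nu(1-s_\nu)$. Here $f'=1$ and $g'=-1$. So \eqref{pointwise} holds on the triangle, and $C$ is affine there. The other triangle is symmetric. Every point outside these rectangles lies on a horizontal or vertical line along which $H$ vanishes. Hence \eqref{pointwise} holds almost everywhere.

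We have also seen that $s_\omega(u)=s_\nu(v)$ on $\Sigma_C\cap(I\times J)$. Given $z_k\in\Sigma_C$, put $t_k=s_\omega(u_k)$ if $\ell_\omega(u_k)\neq0$, and $t_k=s_\nu(v_k)$ otherwise. Then $H_{jk}=\ell_\omega(u_j)\ell_\nu(v_k)G(t_j,t_k)$ for all $j,k$. By \eqref{green}, the first, second, or third factor of $D$ vanishes when the median of $t_1,t_2,t_3$ is $t_2$, $t_1$, or $t_3$, respectively.

(b)$\Rightarrow$(c). By the above, $\gamma$ vanishes on every $C_{e,\alpha}\ast C_{\beta,e}$ with $\alpha,\beta\in\TP$. It is continuous by Lemma~\ref{order}.

It remains to prove (d)$\Rightarrow$(a). Assume $C\ne\Pi$, since otherwise empty paintboxes will do.

\medskip\noindent\textbf{Step 1:} \emph{If $|H(u,v)|=m(u)>0$, then $(u,v)\in\Sigma_C$.}
Suppose not. Then some open rectangle around $(u,v)$ carries no mass and has $|H|\ge\eta>0$. On it, $C$ is a sum $f(u')+g(v')$, and \eqref{pointwise} gives $|\partial_1H|,|\partial_2H|\ge\eta$ almost everywhere. For almost every $u'$, the function $\partial_1H(u',v')=f'(u')-v'$ is continuous in $v'$, so it has constant sign. By \eqref{pointwise}, $\partial_2H(u',\cdot)$ then has constant sign almost everywhere. Hence
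\[
|H(u',v')-H(u',v'')|\ge\eta\,|v'-v''|
\]
within the rectangle, for almost every $u'$ and by continuity for $u'=u$. So $H(u,\cdot)$ is strictly monotone near $v$, contradicting maximality. The same argument applies to a nonzero maximum of $|H(\cdot,v)|$.

\medskip\noindent\textbf{Step 2:} \emph{The grid.}
If $H_{13}=0$, then $D=H_{11}H_{12}^2H_{23}^2H_{33}$. Thus, for $z_1,z_2,z_3\in\Sigma_C$,
\begin{equation}\label{trans}
H_{11}H_{12}H_{23}H_{33}\ne0\quad\Longrightarrow\quad H_{13}\ne0.
\end{equation}
Put $O_1=\{u:H(u,\cdot)\not\equiv0\}$, $O_2=\{v:H(\cdot,v)\not\equiv0\}$, and $N(u)=\{v:H(u,v)\ne0\}$.

Suppose $|u_1-u_2|<\min\{m(u_1),m(u_2)\}$ and $v_3\in N(u_2)$. For $k=1,2$, choose $v_k$ maximizing $|H(u_k,\cdot)|$. Choose $u_3$ maximizing $|H(\cdot,v_3)|$. By Step~1, all three points $z_k$ lie in $\Sigma_C$. The numbers $H_{11},H_{23},H_{33}$ are nonzero, and $|H_{12}|\ge m(u_2)-|u_1-u_2|>0$. So \eqref{trans} gives $v_3\in N(u_1)$. Exchanging $u_1$ and $u_2$, we get $N(u_1)=N(u_2)$. Hence $N$ is constant on each component of $O_1$.

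Applying \eqref{trans} to $(z_3,z_2,z_1)$ shows that it also holds for $C^t$, so the same conclusion holds with the coordinates exchanged. Therefore, for components $I$ of $O_1$ and $J$ of $O_2$, the function $H$ vanishes either everywhere or nowhere on $I\times J$. Let $\eps_{IJ}\in\{0,\pm1\}$ be its sign there. Since $H=0$ outside $O_1\times O_2$, it vanishes on the boundary of each cell. Thus $\mu_C(I\times J)=|I||J|>0$, and every cell meets $\Sigma_C$.

\medskip\noindent\textbf{Step 3:} \emph{The signs factor.}
Choose support points $z_1\in I\times J$, $z_2\in I'\times J$, and $z_3\in I'\times J'$. In each factor of $D$, one product has sign $\eps_{IJ}\eps_{I'J'}$ and the other has sign $\eps_{IJ'}\eps_{I'J}$. Some factor vanishes, so
\[
\eps_{IJ}\,\eps_{I'J'}=\eps_{IJ'}\,\eps_{I'J}.
\]
By the definition of $O_1$ and $O_2$, every row and every column of $(\eps_{IJ})$ has a nonzero entry. The displayed identity then shows that all entries are nonzero, and that $\eps_{IJ}=\eps_I\eps'_J$ for suitable signs $\eps_I$ and $\eps'_J$. Let $\omega$ and $\nu$ consist of the components of $O_1$ and $O_2$ with these signs.

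\medskip\noindent\textbf{Step 4:} \emph{The cells.}
For $I=(a,a')$ and $J=(b,b')$, put
\[
A(x,y):=xy+\frac{H(a+|I|x,\ b+|J|y)}{|I||J|},\qquad(x,y)\in\I^2.
\]
This is the normalized and rescaled restriction of $\mu_C$ to the cell. It is a copula because $H$ vanishes on the boundary of the cell, and it inherits \eqref{pointwise}. By Lemma~\ref{rigid}, $A=M$ if $\eps_{IJ}=1$, and $A=W$ if $\eps_{IJ}=-1$. Finally,
\[
M(x,y)-xy=G(x,y)=G(1-x,1-y),\qquad W(x,y)-xy=-G(x,1-y)=-G(1-x,y).
\]
So $H(u,v)=\ell_\omega(u)\ell_\nu(v)G(s_\omega(u),s_\nu(v))$ on every cell, and both sides vanish elsewhere. By \eqref{product}, $C=C_\omega\ast C_\nu^t$.
\end{proof}

\end{document}
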